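\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\cR}{\mathcal{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Per}{\mathrm{Per}(\mathcal{R})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}
\begin{frontmatter}
\title{On the periods of the fixed-point iteration for the conjugate
discrete-time Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conjugate discrete-time algebraic Riccati equation (CDARE) $X=\cR(X)$ is
often studied through the standard Riccati equation $X=\cR(\cR(X))$, which
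describes the points of period one or two of $\cR$. In this paper we determine
all sets of least periods that $\cR$ can have, for Hermitian cycles along which
$R+B^H\ov{X}B$ is positive definite. Every Hermitian cycle is of this kind when
the weights satisfy $R>0$ and $H\geq0$. Neither stabilizability nor a
nonsingular state matrix is assumed. In particular, period two implies period
one, an odd period $q\geq3$ implies period $2q$, and there is no other
implication between two periods. Thus, within this definite class, the CDARE is
solvable exactly when the transformed equation is. Both implications fail if
the conjugation is removed, and both fail if definiteness is dropped.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\mathbb{H}_n$ be the set of Hermitian matrices of order $n$. Given
$A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$,
$H\in\mathbb{H}_n$ and a nonsingular $R\in\mathbb{H}_m$, the conjugate
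discrete-time algebraic Riccati equation (CDARE) reads
\begin{equation}\label{cdare}
X=\cR(X):=A^H\ov{X}A-A^H\ov{X}BR_X^{-1}B^H\ov{X}A+H
=A^H\ov{X}(I+G\ov{X})^{-1}A+H,
\end{equation}
where $G:=BR^{-1}B^H$, and $R_X:=R+B^H\ov{X}B$ has to be nonsingular. As in
\cite{C24}, we write $\mathbb{R}_=$ for the set of Hermitian solutions and put
$\mathbb{P}:=\{X\in\mathbb{H}_n\,|\,R_X>0\}$. For $R>0$ and $H\geq0$,
equation~\eqref{cdare} governs the linear quadratic regulation of the antilinear
system $x_{k+1}=A\ov{x}_k+B\ov{u}_k$; see \cite{WZ}.

A basic tool for \eqref{cdare} is to apply $\cR$ twice, which removes the
conjugation \cite{LC}. If $\det R_H\neq0$, the result
\begin{equation}\label{dare}
X=\widehat{\cR}(X):=\cR(\cR(X))
\end{equation}
is a standard discrete-time algebraic Riccati equation (DARE), with input
matrix $\widehat B=[\,\ov{B}\ \ \ov{A}B\,]$ and weight
$\widehat R=\ov{R}\oplus R_H$. We denote its set of Hermitian solutions by
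$\widehat{\mathbb{R}}_=$ and put
$\widehat{\mathbb{P}}:=\{X\in\mathbb{H}_n\,|\,\widehat R+\widehat B^HX\widehat B>0\}$.
Chiang and Fan \cite[Theorem~3.1]{CF} proved that \eqref{cdare} and
\eqref{dare} have the same maximal solution if a stabilizability condition
holds and $X\leq\cR(X)$ for some $X\in\mathbb{P}$. Chiang \cite{C24} treated
the other extremal solutions under stabilizability or anti-stabilizability.

These hypotheses make both equations solvable at once. They leave open whether
the transformation can create solvability: can \eqref{dare} have a solution
when \eqref{cdare} has none? In terms of the fixed-point iteration (FPI)
\begin{equation}\label{fpi}
X_{k+1}=\cR(X_k),\qquad X_0\in\mathbb{H}_n,
\end{equation}
the question is whether period two implies period one. The next example shows
that an answer has to use the conjugation.

\begin{Example}\label{ex1}
Let $A=\mathrm{diag}(-1,1)$, $B=[\,1\ \ 0\,]^T$, $R=1$ and
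$H=\mathrm{diag}(0,1)$. By the computation in Lemma~\ref{models} below, the
solutions of \eqref{dare} are
\[
\begin{bmatrix}0&z\\ \bar z&y\end{bmatrix},\qquad |z|=1,\quad y\in\mathbb{R},
\]
and $\cR$ acts on them by $z\mapsto-\bar z$. There is no extremal solution, and
the midpoint of a $2$-cycle is never a solution. Still, $z=\pm i$ solves
\eqref{cdare}. If the conjugation is deleted from \eqref{cdare}, then
\eqref{dare} does not change, but the action becomes $z\mapsto-z$ and has no
fixed point.
\end{Example}

More generally, we ask which periods of the FPI can occur together. For
continuous maps of an interval this is the question settled by Sharkovskii
\cite{Sh}. Let $\Per$ be the set of least periods of those cycles of
\eqref{fpi} which lie in $\mathbb{P}$. When $R>0$ and $H\geq0$, all cycles do.
Our main result, Theorem~\ref{main}, says that a set $P$ of positive integers
equals $\Per$ for some CDARE if and only if it has the following properties.
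\begin{enumerate}
\item[(P1)] $P$ is finite, and $\lcm(a,b)\in P$ for all $a,b\in P$.
\item[(P2)] If $q\in P$ is odd and $q\geq3$, then $2q\in P$.
\item[(P3)] If $q$ is odd, $2q\in P$ and $q\notin P$, then $q=\lcm(r,f)$, where
$r\in P$ and $f$ is a positive integer such that $\lcm(p,2)\in P$ and
$\lcm(p,2f)\in P$ for all $p\in P$.
\end{enumerate}
For instance, $\{4\}$, $\{3,6\}$, $\{1,3,6\}$ and $\{1,2,6\}$ occur, whereas
$\{2\}$, $\{3\}$, $\{6\}$ and $\{1,6\}$ do not. The case $q=1$ of (P3) says
that period two implies period one. Table~\ref{tab} lists all implications
between two periods.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
Period & Other periods it implies & Sets $\Per$ which exclude the rest\\
\hline\hline
$1$ & none & $\{1\}$\\
$2$ & $1$ & $\{1,2\}$\\
$q\geq3$ odd & $2q$ & $\{q,2q\}$\\
$2q$ with $q\geq3$ odd & none & $\{q,2q\}$ and $\{1,2,2q\}$\\
$4k$ & none & $\{4k\}$\\
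\hline
\end{tabular}
\caption{Implications between the least periods of cycles in $\mathbb{P}$}
\label{tab}
\end{table}

Periodic orbits of Riccati equations without conjugation were studied by
Hermann and Martin \cite{HM}, Shayman \cite{S83}, and Freiling and Jank
\cite{FJ}; see \cite{Z} for a phase portrait in discrete time. Like these
works, we use the classical passage to invariant subspaces, for which we also
refer to \cite{LR,FMX}. We know of no earlier description of the possible sets
of periods. The main difficulty is that, without controllability, an invariant
Lagrangian subspace need not be the graph of a matrix.

Section~\ref{sec2} translates the problem into linear algebra.
Section~\ref{sec3} answers the question about the transformed DARE, and
Section~\ref{sec4} proves (P2). The classification is completed in
Section~\ref{sec5}, and Section~\ref{sec6} contains some closing comments.

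\section{Preliminaries}\label{sec2}

\subsection{Notations and known facts}

Let $\K$ be $\mathbb{R}$, $\mathbb{C}$ or the quaternions $\mathbb{H}$. Let $V$
be a finite-dimensional right $\K$-space with a nondegenerate skew-Hermitian
form $\ip{\cdot}{\cdot}$, linear in the second argument. A subspace $K$ is
\emph{isotropic} if $K\subseteq K^\perp$ and \emph{Lagrangian} if $K=K^\perp$.
We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $K$ is isotropic, the Lagrangian subspaces containing $K$
correspond to those of $K^\perp/K$. For each Lagrangian $L$, the subspace
$K+(L\cap K^\perp)$ is one of them.
\item[(F2)] Every Lagrangian $L$ has a Lagrangian complement $L'$. The
Lagrangian complements of $L'$ are the graphs of the maps $\phi:L\to L'$ for
which $\ip{x}{\phi y}$ is a Hermitian form on $L$.
\item[(F3)] Let a nondegenerate form in dimension $d$ be skew-Hermitian over
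$\mathbb{R}$ or $\mathbb{H}$, or Hermitian of signature zero. Then all its
maximal isotropic subspaces have dimension $\lfloor d/2\rfloor$.
\item[(F4)] If $t$ is nilpotent and skew-adjoint, then
$V=\bigoplus_{d\in\mathbb{Z}}V^d$, where $tV^d\subseteq V^{d+2}$, the map
$t^d:V^{-d}\to V^d$ is bijective for $d\geq0$, and $V^d\perp V^{d'}$ unless
$d+d'=0$. This is the grading given by the real Jacobson--Morozov theorem
\cite[Chapter~9]{CM}.
\item[(F5)] In a suitable basis, an antilinear operator on a complex space has
the form $x\mapsto F\ov{x}$ with $F$ real \cite{HH}.
\end{enumerate}
For a nilpotent operator $t$ on $V$ we put
\[
E_k:=\ker t\cap t^{k-1}V=t^{k-1}\ker t^k,\qquad k\geq1.
\]
Its dimension is the number of Jordan blocks of size at least $k$. Every
nonzero $t$-invariant subspace meets $\ker t$ nontrivially, and a
$t$-invariant subspace $N$ with $N+tV=V$ equals $V$.

\subsection{Normalization of the coefficients}

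For $X\in\mathbb{P}$ we have
\[
x^H\cR(X)x=x^HHx+\min_u\{u^HRu+(Ax+Bu)^H\ov{X}(Ax+Bu)\}.
\]
Hence $\cR$ is concave and order preserving on the convex set $\mathbb{P}$.
With $T_X:=(I+G\ov{X})^{-1}A$ we also have the familiar identity
\begin{equation}\label{shift}
\cR(X+\Delta)=\cR(X)+T_X^H\ov{\Delta}\,(I+BR_X^{-1}B^H\ov{\Delta})^{-1}T_X .
\end{equation}
The first part of the next lemma extends to cycles an observation of
\cite[Corollary~3.1]{C24}. The second uses an order reduction in the spirit of
\cite{FW}.

\begin{Lemma}\label{normal}
\begin{enumerate}
\item If $R>0$ and $H\geq0$, every cycle of \eqref{fpi} lies in $\mathbb{P}$.
\item If $\Per$ is neither $\emptyset$ nor $\{1\}$, it is also the set of
periods of a CDARE with
\begin{equation}\label{N}
R>0,\qquad H\geq0,\qquad \det A\neq0.
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
1. Let $n_-$ count negative eigenvalues. The matrix
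$[\,A\ \ B\,]^H\ov{X}[\,A\ \ B\,]+(H\oplus R)$ has at most $n_-(X)$ of them.
Its lower right block is $R_X$, with Schur complement $\cR(X)$. Thus
$n_-(R_X)+n_-(\cR(X))\leq n_-(X)$. Summing over a cycle gives $n_-(R_X)=0$ at
each of its points.

2. By concavity, the mean $X_*\in\mathbb{P}$ of a cycle in $\mathbb{P}$
satisfies $\cR(X_*)\geq X_*$. By \eqref{shift}, the substitution $X=X_*+Y$
gives the FPI with data $(T_{X_*},B,R_{X_*},\cR(X_*)-X_*)$ and leaves $R_X$
unchanged. So we may assume $R>0$ and $H\geq0$.

Now $A\neq0$, since otherwise $\Per=\{1\}$. If $A$ is singular, let $A=A_1A_2$
be a full rank factorization. Every value of $\cR$ has the form
$X=H+A_2^HYA_2$ with a unique $Y$. By \eqref{shift}, $Y$ obeys the FPI of
smaller order with data
\[
\big(\,\ov{A}_2(I+G\ov{H})^{-1}A_1,\ \ \ov{A}_2B,\ \ R_H,\ \
A_1^H\ov{H}(I+G\ov{H})^{-1}A_1\,\big).
\]
Again $R_X$ is unchanged, and the new weights are positive definite and
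positive semidefinite, respectively. Induction on $n$ finishes the proof.
\end{proof}

The sets $\emptyset$ and $\{1\}$ satisfy all restrictions on $\Per$ that we
shall prove. We therefore assume \eqref{N} in the proofs, and in all statements
that involve the operators $M$ and $S$ defined next.

\subsection{An antilinear symplectic operator}

For $v=(x,y)\in\mathbb{C}^n\times\mathbb{C}^n$ define
\[
Mv:=(x',y'),\qquad x'=A^{-1}(\ov{x}+G\ov{y}),\qquad y'=A^H\ov{y}+Hx'.
\]
The operator $M$ is antilinear and invertible, and $S:=M^2$ is linear. For two
vectors $v_1,v_2$ one finds
$x_1'^Hy_2'=\ov{x_1^Hy_2}+\ov{y}_1^HG\ov{y}_2+x_1'^HHx_2'$. Hence the
skew-Hermitian form $\omega(v_1,v_2):=x_1^Hy_2-y_1^Hx_2$ and the function
$\varphi(v):=\mathrm{Re}\,x^Hy$ satisfy
\begin{equation}\label{energy}
\omega(Mv_1,Mv_2)=\ov{\omega(v_1,v_2)},\qquad
\varphi(Mv)-\varphi(v)=\ov{y}^HG\ov{y}+x'^HHx'\geq0 .
\end{equation}
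The Lagrangian complements of $L_\infty:=\{0\}\times\mathbb{C}^n$ are the
graphs $L_X:=\{(x,Xx)\}$ with $X\in\mathbb{H}_n$. The subspace $ML_X$ is a graph
exactly when $\cR(X)$ is defined, and then $ML_X=L_{\cR(X)}$.

Let $U$ be the largest $M$-invariant subspace of $L_\infty$; it represents the
uncontrollable modes. We call a Lagrangian subspace $L$ \emph{admissible} if
$L\cap U=0$.

\begin{Lemma}\label{graph}
\begin{enumerate}
\item If $L$ is Lagrangian and $S^cL=L$ for some $c\geq1$, then
$L\cap L_\infty\subseteq U$. Consequently, $\Per$ is the set of least periods
of admissible Lagrangian subspaces under $M$.
\item There is an $M$-invariant Lagrangian subspace $L_*\supseteq U$.
\end{enumerate}
\end{Lemma}
\begin{proof}
1. Put $\alpha(x):=A^{-1}\ov{x}$. Choose $\eta$ with $|\eta|=1$ which is an
eigenvalue of neither $S^c$ nor $\alpha^{2c}$. Let
$w=(0,z)\in L\cap L_\infty$ and $v=(x,y):=(S^c-\eta)^{-1}w\in L$. Then
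$x^Hz=\omega(v,w)=0$ and $S^cv=(\eta x,\eta y+z)$, so
$\varphi(S^cv)=\varphi(v)$. Write $M^kv=(x_k,y_k)$. By \eqref{energy},
$G\ov{y}_k=0$ for $0\leq k<2c$, whence $x_k=\alpha^kx$ for $0\leq k\leq2c$.
Now $\alpha^{2c}x=\eta x$ forces $x=0$. So $M^kv\in L_\infty$ for
$0\leq k\leq 2c$.

Thus $(S^c-\eta)^{-1}$ maps $L\cap L_\infty$ into, and hence onto, itself. It
follows that $\sum_{k=0}^{2c-1}M^k(L\cap L_\infty)$ is an $M$-invariant
subspace of $L_\infty$, which proves the inclusion. If $L$ is periodic and
admissible, so are all $M^kL$, and therefore all of them are graphs.

2. Define $M_\varepsilon$ with $G+\varepsilon I$ and $H+\varepsilon I$ in place
of $G$ and $H$, where $\varepsilon>0$. The inequality in \eqref{energy} becomes
strict for $v\neq0$, so $M_\varepsilon^2$ has no unimodular eigenvalue. Its
stable subspace is then Lagrangian and $M_\varepsilon$-invariant. A limit point
$L$ of these subspaces as $\varepsilon\to0$ is Lagrangian and $M$-invariant.
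Take $L_*=U+(L\cap U^\perp)$.
\end{proof}

\subsection{Local problems}\label{local}

Fix $c\geq1$. Write the Jordan decomposition of $S$ as $S=S_s\exp(t/c)$, with
$S_s$ semisimple and $t$ nilpotent. Both $S_s$ and $t$ commute with $M$ and
leave $U$ invariant. Moreover, $S_s$ preserves $\omega$ and $t$ is
skew-adjoint. Let $V_\nu$ be the generalized eigenspace of $S^c$ for the
eigenvalue $\nu$, so that $S^c=\nu\exp(t)$ on $V_\nu$. The form $\omega$ pairs
$V_\nu$ only with $V_{1/\bar\nu}$. Put
\[
U_\nu:=U\cap V_\nu,\qquad W_\nu:=V_\nu\cap U^\perp .
\]
A \emph{local solution} at $\nu$ is a $t$-invariant subspace
$N\subseteq V_\nu$ with $N\cap U_\nu=0$ such that
\[
N\text{ is Lagrangian in }V_\nu\quad\text{if }|\nu|=1,\qquad\qquad
N+W_\nu=V_\nu\quad\text{if }|\nu|\neq1 .
\]
The last condition says that $N^\perp\cap U_{1/\bar\nu}=0$. So
$N\mapsto N^\perp\cap V_{1/\bar\nu}$ matches the local solutions at $\nu$ with
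those at $1/\bar\nu$. An $S^c$-invariant admissible Lagrangian subspace
$L=\bigoplus_\nu(L\cap V_\nu)$ amounts to an independent choice of a local
solution at one member of each set $\{\nu,1/\bar\nu\}$.

Let now $c$ be odd. Then $\Theta:=M^c$ is antilinear, $\Theta^2=S^c$ and
$\Theta V_\nu=V_{\bar\nu}$. A $\Theta$-invariant admissible Lagrangian subspace
amounts to an independent choice of a local solution at one member of each set
$\{\nu,\bar\nu,1/\nu,1/\bar\nu\}$, where the choice has to be
$\Theta$-invariant if $\nu$ is real. For real $\nu$ this is the same as
invariance under the antilinear operator
\[
j:=|\nu|^{-1/2}\,\Theta\exp(-t/2)\quad\text{on }V_\nu,\qquad
j^2=\mathrm{sign}\,\nu .
\]
If $\nu>0$, we replace each $j$-invariant subspace by the real space of its
$j$-fixed vectors and put $\K=\mathbb{R}$. If $\nu<0$, then $i$ and $j$ make
$V_\nu$ a vector space over $\K=\mathbb{H}$. In both cases $t$ and $S_s$ are
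$\K$-linear. For $\nu=\pm1$, $\mathrm{Re}\,\omega$ is the real part of a unique
skew-Hermitian form over $\K$, which gives the same orthogonal complements of
$\K$-subspaces. So the $\Theta$-invariant local solutions are the local
solutions \emph{over $\K$}. By a local solution over $\mathbb{C}$ we mean one
on which no $\Theta$-invariance is imposed.

\section{Solvability of the CDARE and of the transformed DARE}\label{sec3}

Two lemmas construct local solutions over $\K$. The first will be used for real
$\nu\neq\pm1$ and the second for $\nu=\pm1$.

\begin{Lemma}\label{greedy}
Let $t$ be nilpotent on a $\K$-space $V$, let $U,W$ be $t$-invariant, and let
$r_k$ be the codimension of $W^{(k)}:=W+tV+\ker t^{k-1}$. Suppose that
$r_k+\dim(U\cap E_k)\leq\dim E_k$ for all $k\geq1$. Then some $t$-invariant $N$
satisfies $N\cap U=0$ and $N+W=V$.
\end{Lemma}
\begin{proof}
For $k=\dim V,\dots,1$, in this order, we choose $r_k-r_{k+1}$ vectors
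$y\in\ker t^k$, one at a time. We call $t^{k-1}y$ the end vector of $y$, and
require that
\begin{enumerate}
\item[(a)] $y$ is not in the span of $W^{(k)}$ and the vectors already chosen
for this $k$;
\item[(b)] $t^{k-1}y$ is not in the span of $U\cap E_k$ and all earlier end
vectors.
\end{enumerate}
Condition (a) excludes a proper subspace of $\ker t^k$, because
$W^{(k)}+\ker t^k=W^{(k+1)}$. So does (b), because there are fewer than $r_k$
earlier end vectors. Two proper subspaces do not cover $\ker t^k$, so the
choice is possible.

Let $N$ be spanned by the Jordan chains of the chosen vectors. By (a),
$N+W+tV=V$, and hence $N+W=V$. By (b), the end vectors are independent, so they
form a basis of $N\cap\ker t$. Suppose that a nontrivial combination of them
lies in $U$, and that the last vector occurring in it was chosen at stage $k$.
Then the combination lies in $U\cap E_k$, contrary to (b). Thus $N\cap U=0$.
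\end{proof}

\begin{Lemma}\label{lagr}
Let $V$ be a skew-Hermitian space of even dimension over
$\K\in\{\mathbb{R},\mathbb{H}\}$. Let $t$ be nilpotent and skew-adjoint, and
let the Hermitian form $\ip{x}{t^dy}$ have signature zero for every odd
$d\geq1$. If $U$ is $t$-invariant and $2\dim(U\cap E_k)\leq\dim E_k$ for all
$k$, then some $t$-invariant Lagrangian $N$ satisfies $N\cap U=0$.
\end{Lemma}
\begin{proof}
\emph{Step 1.} We construct a $t$-invariant Lagrangian $N$ with
\begin{equation}\label{room}
\dim(N\cap E_k)+\dim(U\cap E_k)\leq\dim E_k\qquad\text{for all }k .
\end{equation}
Take the grading (F4) and put $n_d:=\dim V^{-d}$ for $d\geq0$. The form
$\gamma_d(x,y):=\ip{x}{t^dy}$ is nondegenerate on $V^{-d}$. For even $d$ it is
skew-Hermitian. For odd $d$ it is Hermitian and has signature zero on $V^{-d}$,
since on $V$ it pairs each of the other summands with a different one. In
particular $n_d$ is even for odd $d$. Also $n_0$ is even, because $\dim V$ is.

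We have $\gamma_d(tx,ty)=-\gamma_{d+2}(x,y)$. By descending induction on
$d\geq0$ we can therefore choose maximal $\gamma_d$-isotropic subspaces
$J^{-d}\subseteq V^{-d}$ containing $tJ^{-d-2}$. By (F3),
$\dim J^{-d}=\lfloor n_d/2\rfloor$. Let $J^d$ be the annihilator of $J^{-d}$ in
$V^d$; for $d=0$ this is consistent. Then $N:=\bigoplus_{d\in\mathbb{Z}}J^d$ is
Lagrangian. It is $t$-invariant: $tJ^{-1}\subseteq J^1$ by isotropy, and for
$d\geq0$ the inclusion $tJ^d\subseteq J^{d+2}$ is adjoint to
$tJ^{-d-2}\subseteq J^{-d}$.

For $d\geq0$, the annihilator of $tV^{-d-2}$ in $V^d$ is $\ker t\cap V^d$, and
that of $tV^{-d-2}+J^{-d}$ is $\ker t\cap J^d$. By maximality,
$J^{-d}\cap tV^{-d-2}=tJ^{-d-2}$. So $\ker t\cap V^d$ has dimension
$n_d-n_{d+2}$, and $\ker t\cap J^d$ has codimension
$\lfloor n_d/2\rfloor-\lfloor n_{d+2}/2\rfloor$ in it. Since
$E_k=\bigoplus_{d\geq k-1}(\ker t\cap V^d)$, we obtain $\dim E_k=n_{k-1}+n_k$
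and
\[
\dim E_k-\dim(N\cap E_k)=\lfloor n_{k-1}/2\rfloor+\lfloor n_k/2\rfloor
=\lfloor\tfrac12\dim E_k\rfloor ,
\]
because one of $n_{k-1}$ and $n_k$ is even. This proves \eqref{room}.

\emph{Step 2.} Suppose that $N\cap U\neq0$, and let $k$ be the largest index
with $D:=N\cap U\cap E_k\neq0$. The formula
\[
\beta(t^{k-1}y,x):=\ip{y}{x},\qquad y\in\ker t^k,\quad x\in E_k,
\]
defines a form on $E_k$ with radical $E_{k+1}$. It is Hermitian for even $k$
and skew-Hermitian for odd $k$. By \eqref{room} and $D\neq0$, the subspace
$(N\cap E_k)+(U\cap E_k)$ of $E_k$ is proper. Since $D\cap E_{k+1}=0$, a
generic $v=t^{k-1}y\in E_k$ lies outside this subspace and satisfies
$\beta(v,D)\neq0$. We claim that some isometry $g$ of $V$ commutes with $t$ and
satisfies
\begin{equation}\label{refl}
gx=x+v\,\kappa\,\beta(v,x)\qquad(x\in E_k)
\end{equation}
for a constant $\kappa\neq0$.

If $\K=\mathbb{H}$ or $k$ is even, a generic $v$ also has $\beta(v,v)\neq0$.
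The span $Z$ of $y,ty,\dots,t^{k-1}y$ is then nondegenerate, as its Gram matrix
is antitriangular with antidiagonal entries $\pm\beta(v,v)$. Let $g=-I$ on $Z$
and $g=I$ on $Z^\perp$. This gives \eqref{refl} with
$\kappa=-2\beta(v,v)^{-1}$. If $\K=\mathbb{R}$ and $k$ is odd, the operator
\[
\xi x:=\sum_{l=0}^{k-1}(-1)^l\,t^{k-1-l}y\,\ip{t^ly}{x}
\]
is skew-adjoint and commutes with $t$. On $E_k$ we have $\xi x=v\beta(v,x)$ and
$\xi v=0$. So $g=\exp\xi$ gives \eqref{refl} with $\kappa=1$.

The subspace $gN$ is $t$-invariant and Lagrangian, and it satisfies
\eqref{room}. By \eqref{refl} and the choice of $v$,
\[
gN\cap U\cap E_k=\{x\in D\,|\,\beta(v,x)=0\}\subsetneq D .
\]
Replacing $N$ by $gN$ thus lowers $(k,\dim D)$ lexicographically. After
finitely many steps $N\cap U\cap E_1=0$, that is, $N\cap U=0$.
\end{proof}

We can now prove the first main result.

\begin{Theorem}\label{descent}
Let $c$ be odd. If $\Per$ contains a divisor of $2c$, then it contains a
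divisor of $c$.
\end{Theorem}
\begin{proof}
Let $\Theta=M^c$, and let $L$ be an admissible Lagrangian subspace with
$\Theta^2L=L$. We need a $\Theta$-invariant one. Note first that
$\dim_{\mathbb{H}}V_{-1}$ is even, because $L_*\cap V_{-1}$ is a Lagrangian
$\mathbb{H}$-subspace of $V_{-1}$.

The subspace $K:=L\cap\Theta L$ is isotropic and $\Theta$-invariant, and
$K\cap U=0$. We pass to $K^\perp/K$ and replace $U$ by the image of
$U\cap K^\perp$. A $\Theta$-invariant Lagrangian subspace of the quotient which
meets this image trivially lifts to the required subspace. The description in
Subsection~\ref{local} applies to the quotient, and
$\dim_{\mathbb{H}}V_{-1}$ remains even. So we may assume that the whole space
is $L\oplus\Theta L$.

At a nonreal $\nu$ we use the local solution $L\cap V_\nu$. Let $\nu$ be real.
Then $V_\nu$ is the direct sum of the $t$-invariant subspaces $L\cap V_\nu$ and
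$\Theta(L\cap V_\nu)$, which have the same Jordan structure. So $L\cap E_k$ has
half the dimension of $E_k\subseteq V_\nu$, and $L\cap U=0$ gives
\begin{equation}\label{half}
2\dim(U\cap E_k)\leq\dim E_k\qquad\text{for all }k .
\end{equation}
This inequality is the same over $\mathbb{C}$ and over $\K$.

Let $\nu\neq\pm1$. The annihilator of $W_\nu+tV_\nu+\ker t^{k-1}$ in
$V_{1/\nu}$ is the intersection of $U$ with the space $E_k$ of $V_{1/\nu}$.
Moreover, $t$ has the same Jordan structure on $V_\nu$ and $V_{1/\nu}$. Hence
\eqref{half} at $1/\nu$ gives $2r_k\leq\dim E_k$, and Lemma~\ref{greedy}
provides a local solution over $\K$.

Let $\nu=\pm1$. For odd $d$, the Hermitian form $\omega(x,t^dy)$ vanishes on
each of the two summands of $V_\nu$. It is thus congruent to its negative and
has signature zero, and so has the corresponding form over $\K$. Now
Lemma~\ref{lagr} provides a local solution over $\K$.
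\end{proof}

\begin{Corollary}\label{lossless}
Let $\det R_H\neq0$. Then $\mathbb{R}_=\cap\mathbb{P}\neq\emptyset$ if and only
if $\widehat{\mathbb{R}}_=\cap\widehat{\mathbb{P}}\neq\emptyset$.
\end{Corollary}
\begin{proof}
The leading block of $\widehat R+\widehat B^HX\widehat B$ is $\ov{R_X}$, and
its Schur complement is $R_{\cR(X)}$. So
$\widehat{\mathbb{R}}_=\cap\widehat{\mathbb{P}}$ is the union of the cycles in
$\mathbb{P}$ of period one or two. Apply Theorem~\ref{descent} with $c=1$.
\end{proof}

\section{Cycles of odd period}\label{sec4}

The second main result goes in the opposite direction. It is proved by
perturbing a given cycle.

\begin{Theorem}\label{double}
If $q\in\Per$ is odd and $q\geq3$, then $2q\in\Per$.
\end{Theorem}
\begin{proof}
Let $X$ have least period $q$. Put $\Theta=M^q$, $L=L_X$, $L'=SL$ and
$K=L\cap L'$. These three subspaces are $\Theta$-invariant. The matrix
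$\cR^2(X)-X$ is indefinite, since otherwise the sequence $\cR^{2k}(X)$ would be
monotone and periodic, hence constant. Its rank $\dim L/K$ is therefore at
least two.

By (F5), $\Theta$ acts on $L/K$ as $x\mapsto F\ov{x}$ with a real nonsingular
$F$. Since $S$ intertwines the restrictions of $\Theta^2$ to $L$ and $L'$, the
operator $\Theta^2$ has the same spectrum on $L/K$ and $L'/K$. These two spaces
are dual under $\omega$. So the spectrum of the real matrix $F^2$ is closed
under inversion.

Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $F$, listed with multiplicity.
There are indices $a\neq b$ with $\mu_a\mu_b=\pm1$. Indeed, if some
$\mu_a^4\neq1$, take $\mu_b^2=\mu_a^{-2}$. If some $\mu_a=\pm i$, take
$\mu_b=\bar\mu_a$. Otherwise any two indices will do. The number $\mu_a\mu_b$
is an eigenvalue of $Y\mapsto F^TYF$ both on real symmetric and on real
skew-symmetric matrices. If it is $-1$, let $Y$ be a symmetric eigenvector. If
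it is $1$, let $Y$ be $i$ times a skew-symmetric eigenvector. In either case
$Y\neq0$ is Hermitian and $F^T\ov{Y}F=-Y$. So the form $h(x,y):=x^HYy$ on $L/K$
satisfies $h(\Theta x,\Theta y)=-\ov{h(x,y)}$.

We have $K^\perp/K=(L/K)\oplus(L'/K)$. For real $s$, let $L(s)\supseteq K$ be
the Lagrangian subspace which (F1) and (F2) attach to the form $sh$. Then
$L(0)=L$, and $\Theta L(s)=L(-s)$ by \eqref{energy}. For $s\neq0$, the subspace
$L(s)$ is thus fixed by $M^{2q}$ but not by $M^q$. For small $s$ it is
admissible, and like $L$ it is not fixed by $M^{2r}$ for any proper divisor $r$
of $q$. Its least period is $2q$.
\end{proof}

\section{The set of all periods}\label{sec5}

\subsection{The largest period dividing a given integer}

Fix $c\geq1$ and use the notation of Subsection~\ref{local}. For each
eigenvalue $\nu$ of $S^c$ define
\[
C_\nu:=\begin{cases}
0,&\text{if $|\nu|\neq1$ and $U$ contains $\ker(S^c-\nu)$ or
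$\ker(S^c-1/\bar\nu)$},\\
U_\nu,&\text{if $|\nu|=1$ and $U_\nu\cap tV_\nu=0$},\\
V_\nu,&\text{otherwise}.
\end{cases}
\]
Let $\pi_\nu$ be the least $k\geq1$ such that $S^k$ has at most one eigenvalue
on $C_\nu$. It divides $c$. We call $\nu$ \emph{exceptional} if $c$ is odd,
$\nu<0$ and $\dim_{\mathbb{H}}(C_\nu\cap\ker t)=1$. We shall see that these
data determine how $S$ moves the local solutions. A uniqueness statement is
needed first.

\begin{Lemma}\label{rigid}
If $|\nu|=1$, then $L_*\cap V_\nu$ is the only $t$-invariant Lagrangian
subspace of $V_\nu$ containing $U_\nu$.
\end{Lemma}
\begin{proof}
Let $N$ be another one. Choose $y\in N\setminus L_*$ with $ty\in L_*$, and put
$K:=L_*\cap y^\perp$. This hyperplane of $L_*$ contains $U$ and all
$L_*\cap V_\mu$ with $\mu\neq\nu$. Furthermore $K^\perp=L_*+\mathbb{C}y$, and
$tK^\perp\subseteq K$ because $ty\in L_*\cap N$. So every subspace between $K$
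and $K^\perp$ is $S^c$-invariant. This applies to the Lagrangian subspace
$K+(L_\infty\cap K^\perp)$. Lemma~\ref{graph} now gives
$L_\infty\cap K^\perp\subseteq U\subseteq K$. Hence $K$ is Lagrangian, although
$\dim K=n-1$.
\end{proof}

\begin{Lemma}\label{stab}
Suppose that there is a local solution over $\K$ at $\nu$. If $\K=\mathbb{H}$
and $\nu$ is exceptional, then $S$ fixes all local solutions over $\K$. In
every other case $S^{\pi_\nu}$ fixes all of them, and one of them has least
period $\pi_\nu$ under $S$.
\end{Lemma}
\begin{proof}
We work over $\K$ and drop the index $\nu$ from $V,U,W,C$. On $t$-invariant
subspaces, $S^k$ acts as the semisimple operator $e=S_s^k$, and this action
depends only on $k$ modulo $c$. Call $e$ \emph{scalar} on a subspace if it acts
there as a central element of $\K$. Then $e$ is scalar on $C$ if and only if
$\pi_\nu\mid k$. We shall use three observations.
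\begin{enumerate}
\item[(i)] If $e=\zeta$ is scalar on $\ker t$, it is scalar on $V$. Indeed,
$(e-\zeta)V$ is $t$-invariant and meets $\ker t$ trivially.
\item[(ii)] If $e$ preserves all lines of a subspace, it is scalar there,
unless $\K=\mathbb{H}$ and the subspace is a line.
\item[(iii)] Let $N$ have the largest period among the local solutions of its
dimension, and let $eN=N$. The period of a nearby local solution is a multiple
of that of $N$, hence equal to it. So $e$ fixes all nearby local solutions. It
therefore commutes with the derivative $N\to V/N$ of every smooth curve of
local solutions through $N$.
\end{enumerate}

\emph{Case 1: $|\nu|\neq1$.} If $C=0$, the local solution is unique, being $0$
or $V$. Let $C=V$. If $\dim\ker t=1$, the only $t$-invariant subspaces are the
$t^lV$, and $S$ fixes them. Here either $\K=\mathbb{H}$ and $\nu$ is
exceptional, or $\pi_\nu=1$ by (i). So let $\dim\ker t\geq2$. We must find a
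local solution which is fixed only by scalar $e$.

If $U_{1/\bar\nu}=0$, then $W=V$, and a generic line in $\ker t$ is a local
solution. It has the required property by (i) and (ii). If $U=0$, interchange
$\nu$ and $1/\bar\nu$. It remains to treat $U\neq0$ and $W\neq V$. Choose $N$
of least dimension and as in (iii), and let $eN=N$. The spaces
\[
Y:=N/(N\cap tV),\qquad Z:=(N+\ker t)/N
\]
are both nonzero. Every linear map $Y\to Z$ is induced by some
$\xi:V\to\ker t$ which vanishes on $tV$. For small real $s$, the subspace
$(I+s\xi)N$ is a local solution. By (iii), $e$ commutes with all maps $Y\to Z$,
so it is one and the same scalar $\zeta$ on $Y$ and $Z$.

Put $V'=\ker(e-\zeta)$ and $V''=(e-\zeta)V$, and split $N=N'\oplus N''$
accordingly. Then $N''=(e-\zeta)N\subseteq tV$. So $N'$ is a local solution,
and $N''=0$ by minimality. Next, $\ker t\cap V''=(e-\zeta)\ker t$ lies in
$N\cap V''=0$. Hence $V''=0$, and $e$ is scalar.

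\smallskip
In the two remaining cases $|\nu|=1$. Choose $N$ as in (iii). For
$u\in U\cap\ker t$ and real $s$, the map
\begin{equation}\label{transv}
\tau_{u,s}:\ x\mapsto x+s\,u\ip{u}{x}
\end{equation}
is an isometry which commutes with $t$ and fixes $U$ pointwise. If $u\neq0$,
then $\ip{u}{N}\neq0$, since $u\notin N=N^\perp$. So (iii) shows that $eN=N$
implies $eu\in u\K+N$. As $N\cap U=0$, we conclude that
\begin{equation}\label{lines}
eN=N\quad\Longrightarrow\quad eu\in u\K\ \text{ for all }u\in U\cap\ker t .
\end{equation}

\emph{Case 2: $|\nu|=1$ and $U\cap tV=0$.} Here $C=U\subseteq\ker t$. In view
of \eqref{lines} and (ii), it suffices to show that an $e$ which preserves all
lines of $U$ fixes all local solutions.

Since $(\ker t)^\perp=tV$, there is a nondegenerate subspace
$V'\subseteq\ker t$ in which $U$ is Lagrangian. By Lemma~\ref{rigid},
$V'':=V'^\perp$ has at most one $t$-invariant Lagrangian subspace. Let $N_1$ be
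any local solution, and put $J:=N_1\cap V''$. The orthogonal complement $\Pi$
of $J$ in $V''$ is the projection of $N_1$ to $V''$, and
$t\Pi=tN_1\subseteq J$. Thus all subspaces between $J$ and $\Pi$ are
$t$-invariant. By (F1), $V''\cong U^\perp/U$ has a Lagrangian subspace, and so
has $\Pi/J$. If $\Pi/J$ were nonzero, it would have two by (F2). Hence $J=\Pi$
is the unique $t$-invariant Lagrangian subspace of $V''$.

The local solutions are therefore the sums of this fixed $J$ with the
Lagrangian complements of $U$ in $V'$. By (F2), the torsion-free abelian group
generated by the maps \eqref{transv} acts simply transitively on them. If $e$
preserves all lines of $U$, it multiplies each $u\in U$ by a number of modulus
one, so it commutes with this group. Writing $eN_1=\tau N_1$ with $\tau$ in the
group, we get $N_1=e^cN_1=\tau^cN_1$. Hence $\tau=I$.

\emph{Case 3: $|\nu|=1$ and $U\cap tV\neq0$.} Here $C=V$. Both $N$ and $U$ meet
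$\ker t$, so $\dim\ker t\geq2$ and the exceptional alternative does not occur.
Let $eN=N$. We must show that $e$ is scalar. Choose $0\neq u=ty\in U\cap\ker t$.
By \eqref{lines}, $eu=u\zeta$ with $|\zeta|=1$.

We first check that $\zeta$ is central. Let $\K=\mathbb{H}$, and let $a$ be a
purely imaginary quaternion. The operator
$\xi x:=ya\ip{u}{x}-ua\ip{y}{x}$ is skew-adjoint, and
$\xi tx=t\xi x=ua\ip{u}{x}$. Applying (iii) to $\exp(s\xi)N$ gives
$(e\xi e^{-1}-\xi)N\subseteq N$. For $x\in N$ it follows that
\[
(e\xi e^{-1}-\xi)tx=u(\zeta a\bar\zeta-a)\ip{u}{x}\in N\cap U=0 .
\]
So $\zeta$ commutes with every such $a$, and it is real.

Now split $V=V'\oplus V''$ and $N=N'\oplus N''$ as in Case~1. This splitting is
orthogonal, and we may take $y\in V'$. Suppose that $V''\neq0$, and let $J$ be
a $t$-invariant hyperplane of $N''$. Then $J^\perp/J=V'\oplus Z$ with
$\dim Z=2$. Choose $z\in Z$ outside $N''/J$, so that $tz\in N''/J$ and
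$t^2z=0$. The operator
\[
\xi x:=z\ip{u}{x}+u\ip{z}{x}-tz\ip{y}{x}-y\ip{tz}{x}
\]
on $J^\perp/J$ is skew-adjoint, and
$\xi tx=t\xi x=tz\ip{u}{x}-u\ip{tz}{x}$. For small $s$, the subspaces
$\exp(s\xi)(N/J)$ thus lift to a curve of local solutions through $N$. Its
derivative sends $x\in N'$ to $z\ip{u}{x}$ modulo $N$. This is a nonzero map
from $N'$ to $V''/N''$. It cannot commute with $e$, because $e-\zeta$ vanishes
on the first space and is invertible on the second. This contradicts (iii), so
$V''=0$.
\end{proof}

Let $\pi(c)$ be the least common multiple of all $\pi_\nu$. For odd $c$, let
$\pi'(c)$ be that of the $\pi_\nu$ with $\nu$ not exceptional. Both numbers
divide $c$.

\begin{Proposition}\label{largest}
Suppose that $\Per$ contains a divisor of $2c$.
\begin{enumerate}
\item Every $p\in\Per$ which divides $2c$ divides $2\pi(c)$. If $\pi(c)>1$,
then $2\pi(c)\in\Per$.
\item If $c$ is odd, then $\pi'(c)\in\Per$, and every $p\in\Per$ which divides
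$c$ divides $\pi'(c)$.
\end{enumerate}
\end{Proposition}
\begin{proof}
1. Local solutions over $\mathbb{C}$ exist at all $\nu$ and can be chosen
independently. By Lemma~\ref{stab}, $S^{\pi(c)}$ fixes all $S^c$-invariant
admissible Lagrangian subspaces, and one of them has least period $\pi(c)$
under $S$. Its least period under $M$ is $2\pi(c)$, or else $\pi(c)$ with
$\pi(c)$ odd. In the latter case Theorem~\ref{double} applies when $\pi(c)>1$.

2. By Theorem~\ref{descent}, there is an $M^c$-invariant admissible Lagrangian
subspace. Argue as before, with local solutions over $\mathbb{R}$ or
$\mathbb{H}$ at the real $\nu$. The periods under $M$ are now odd, so they
agree with those under $S$.
\end{proof}

\subsection{Model equations and the classification}

\begin{Lemma}\label{models}
Let $\Sigma$ be a finite set of integers $s\geq3$ with $s\not\equiv2\pmod 4$.
Let $P_0$ be the closure under $\lcm$ of
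$\Sigma\cup\{2s\,|\,s\in\Sigma\text{ odd}\}$, and let $P_1$ be $P_0$ or
$P_0\cup\{1\}$. Then, for any odd $f_1,\dots,f_l\geq1$ with $l\geq0$, the set
\[
\big\{\lcm(p,p_1,\dots,p_l)\ \big|\ p\in P_1,\ p_a\in\{1,2,2f_a\}\big\}
\]
equals $\Per$ for some CDARE with real coefficients satisfying \eqref{N}.
\end{Lemma}
\begin{proof}
If $P_1=\emptyset$, take $A=R=H=1$ and $B=0$. Otherwise, let $Q_\theta$ be the
plane rotation by $\theta$, and put $Q:=\bigoplus_{s\in\Sigma}Q_{2\pi/s}$. The
map $z\mapsto Q^T\ov{z}$ acts as $Q^T$ on real parts and as $-Q^T$ on imaginary
parts. The rotation $-Q_{2\pi/s}$ has order $2s$ for odd $s$, and order $s$ if
$4\mid s$. So the least periods of the nonzero vectors $z$ form the set $P_0$.
Write
\[
X=\begin{bmatrix}Y&z\\ z^H&y\end{bmatrix},\qquad y\in\mathbb{R}.
\]

(a) Let $A=Q\oplus1$, $B=[\,I\ \ 0\,]^T$, $R=I$ and $H=0\oplus1$. Then
$Y\mapsto Q^T\ov{Y}(I+\ov{Y})^{-1}Q$. On $\mathbb{P}$ this strictly lowers the
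trace unless $Y=0$. So $Y=0$ on every cycle, and there $z\mapsto Q^T\ov{z}$ and
$y\mapsto y+1-\|z\|^2$. The periodic points are those with $Y=0$ and $\|z\|=1$.
Thus $\Per=P_0$.

(b) Let $A=\frac12Q\oplus2$, $B=0$, $R=1$ and $H=0$. The periodic points are
those with $Y=0$ and $y=0$, and again $z\mapsto Q^T\ov{z}$. Thus
$\Per=P_0\cup\{1\}$.

(c) Let $A=\varrho\,Q_{\pi/(2f)}$ with $\varrho>2$, $B=R=I_2$ and $H=0$. Then
$U=0$, and $S$ has no unimodular eigenvalue. Its stable subspace is
$\mathbb{C}^2\times\{0\}$. So the periodic Lagrangian subspaces correspond to
the subspaces of $\mathbb{C}^2$ which are periodic under
$x\mapsto A^{-1}\ov{x}$. The two trivial subspaces are fixed. In the coordinate
$w$ given by a conjugate pair of eigenvectors of $A$, lines move by
$w\mapsto\exp(i\pi/f)/\bar w$. The points $0$ and $\infty$ have period $2$, and
all other points have period $2f$. Thus $\Per=\{1,2,2f\}$.

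The eigenvalues of $S$ have modulus $1$ in (a), $4^{\pm1}$ in (b), and
$\varrho^{\pm2}$ in (c). Take the direct sum of (a) or (b) with one copy of (c)
for each $f_a$, using distinct values of $\varrho$. No power of $S$ has an
eigenvalue common to two summands, so every periodic subspace splits along the
summands. Hence every periodic $X$ is block diagonal, and its period is the
least common multiple of the periods of its blocks.
\end{proof}

We now come to the classification announced in the introduction.

\begin{Theorem}\label{main}
A set $P$ of positive integers is the set of least periods of the cycles in
$\mathbb{P}$ of some FPI~\eqref{fpi} if and only if it satisfies
\textup{(P1)}, \textup{(P2)} and \textup{(P3)}. Every such set occurs with real
coefficients satisfying $R>0$, $H\geq0$ and $\det A\neq0$.
\end{Theorem}
\begin{proof}
Let $P=\Per$. Property (P2) is Theorem~\ref{double}.

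\emph{Proof of (P1).} Let $c_0$ be a common multiple of the orders of those
quotients of eigenvalues of $S$ which are roots of unity. Then
$\pi(c)\mid c_0$ for all $c$. By Proposition~\ref{largest}, every period
divides $2c_0$, so $P$ is finite. Let $a,b\in P$ and $p=\lcm(a,b)$. We may
assume $p>2$. If $p=2c$, then $a$ and $b$ divide $2\pi(c)$, which divides $p$.
So $p=2\pi(c)\in P$. If $p$ is odd, we get $p=\pi'(p)\in P$ in the same way.

\emph{Proof of (P3).} Let $q$ be odd, $2q\in P$ and $q\notin P$.
Proposition~\ref{largest} gives $\pi(q)=q$ and $r:=\pi'(q)\in P$. Let $f$ be
the least common multiple of the $\pi_\nu$ over the exceptional eigenvalues
$\nu$ of $S^q$. Then $q=\lcm(r,f)$, and $f>1$ because $q\notin P$.

For an exceptional $\nu$, the space $C_\nu\cap\ker t$ is a quaternionic line.
So the eigenvalues of $S$ on $C_\nu$ are a pair $\lambda,\bar\lambda$, and
$\pi_\nu$ is the order of $\lambda/\bar\lambda$. By the definition of $C_\nu$,
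one of the following holds.
\begin{enumerate}
\item[($\alpha$)] $|\lambda|\neq1$, and none of
$\lambda,\bar\lambda,1/\lambda,1/\bar\lambda$ is an eigenvalue of $S$ on $U$.
\item[($\beta$)] $|\lambda|=1$, and both $\lambda$ and $\bar\lambda$ are
eigenvalues of $S$ on $U$.
\end{enumerate}
Let $p\in P$ and $2c=\lcm(p,2f)$. Then $\lambda^c=\bar\lambda^c=:\mu$. In both
cases, $\lambda$ and $\bar\lambda$ are eigenvalues of $S$ on the space $C_\mu$
formed for $S^c$. Hence $\pi_\nu\mid\pi(c)$ for each exceptional $\nu$, and so
$f\mid\pi(c)$. Also $p\mid2\pi(c)$. Therefore $\lcm(p,2f)=2\pi(c)\in P$.

By (P2), $\lcm(p,2)\in P$ for all $p\in P$ other than $1$. It remains to show
that $1\in P$ implies $2\in P$. Since $f>1$, one of the above $\lambda$ is not
real. For $c=1$ there are at least two local solutions at this $\lambda$. In
case ($\alpha$) take $0$ and $V_\lambda$. In case ($\beta$) move a given one by
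\eqref{transv}. Start from an $M$-invariant admissible Lagrangian subspace,
change its part at $\{\lambda,1/\bar\lambda\}$, and keep all other parts. The
result is fixed by $S$ but not by $M$, so $2\in P$.

\emph{Sufficiency.} Let $P$ satisfy (P1)--(P3). Apply Lemma~\ref{models} with
$\Sigma=\{s\in P\,|\,s\geq3,\ s\not\equiv2\pmod4\}$, and with $1\in P_1$
exactly when $1\in P$. For $f_1,\dots,f_l$ take one $f$ from (P3) for each $q$
to which (P3) applies, and add $f=1$ if $2\in P$. By (P1)--(P3), the resulting
set of periods is contained in $P$. It contains all elements of $P$ which are
odd or divisible by $4$. It also contains each $2q\in P$ with $q$ odd. This is
clear if $q\in P$, and otherwise $2q=\lcm(r,2f)$ with $r\in P$ odd.
\end{proof}

\begin{Corollary}\label{forcing}
Let $p\neq p'$. Then $p\in\Per$ implies $p'\in\Per$ for every CDARE if and only
if either $(p,p')=(2,1)$, or $p\geq3$ is odd and $p'=2p$.
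\end{Corollary}
\begin{proof}
The two implications follow from Theorems~\ref{descent} and~\ref{double}. The
sets in Table~\ref{tab} satisfy (P1)--(P3), and they exclude all others.
\end{proof}

\begin{Remark}
Both implications are due to the conjugation. Without it, model (a) with
$Q=\mathrm{diag}(\exp(2\pi i/s))_{s\in P}$ acts on the unit sphere by
$z\mapsto Q^Hz$. So every nonempty set $P$ with (P1), for instance $\{2\}$ or
$\{3\}$, is the set of periods of a standard Riccati iteration with $R>0$ and
$H\geq0$.
\end{Remark}

\begin{Remark}
Replacing $(X,R,H)$ by $(-X,-R,-H)$ gives the same results for cycles along
which $R_X<0$. Definiteness along the whole cycle cannot be dropped. For
$A=B=R=1$ and $H=2\cos(\pi/p)-2$ with $p\geq2$, the map $\cR(x)=x/(1+x)+H$ is
an elliptic M\"obius transformation of order $p$. Every real orbit which avoids
the pole then has least period $p$, and no other period occurs.
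\end{Remark}

\section{Concluding remarks}\label{sec6}

We have described all sets of periods of the FPI for the CDARE, for cycles
along which $R_X>0$. In particular, passing to the transformed DARE neither
creates nor destroys solvability in this class, even when no extremal solution
exists. Any solvability test for the standard DARE in this class can therefore
be applied to the CDARE, provided that $R_H$ is nonsingular.

Two questions remain. The proof of Theorem~\ref{descent} uses Jordan
structures, and a numerically stable way to pass from a $2$-cycle to a fixed
point would be useful. Also, we have not classified the periods of cycles along
which $R_X$ is indefinite or changes sign.

\begin{thebibliography}{99}
\bibitem{C24} C.-Y. Chiang, On the existence of extremal solutions for the
conjugate discrete-time Riccati equation, arXiv:2411.01546, 2024.
\bibitem{CF} C.-Y. Chiang and H.-Y. Fan, Inheritance properties of the
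conjugate discrete-time algebraic Riccati equation, Linear Algebra Appl.
(2024); arXiv:2212.01966.
\bibitem{CM} D. H. Collingwood and W. M. McGovern, Nilpotent Orbits in
Semisimple Lie Algebras, Van Nostrand Reinhold, New York, 1993.
\bibitem{FW} A. Ferrante and H. K. Wimmer, Order reduction of discrete-time
algebraic Riccati equations with singular closed loop matrix, Oper. Matrices 1
(2007) 61--70.
\bibitem{FJ} G. Freiling and G. Jank, Non-symmetric matrix Riccati equations,
Z. Anal. Anwend. 14 (1995) 259--284.
\bibitem{FMX} G. Freiling, V. Mehrmann and H. Xu, Existence, uniqueness, and
parametrization of Lagrangian invariant subspaces, SIAM J. Matrix Anal. Appl.
23 (2002) 1045--1069.
\bibitem{HM} R. Hermann and C. Martin, Lie and Morse theory for periodic orbits
of vector fields and matrix Riccati equations, I and II, Math. Systems Theory
15 (1982) and 16 (1983).
\bibitem{HH} Y. P. Hong and R. A. Horn, A canonical form for matrices under
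consimilarity, Linear Algebra Appl. 102 (1988) 143--168.
\bibitem{LR} P. Lancaster and L. Rodman, Algebraic Riccati Equations, Clarendon
Press, Oxford, 1995.
\bibitem{LC} M. M. Lin and C.-Y. Chiang, An accelerated technique for solving
one type of discrete-time algebraic Riccati equations, J. Comput. Appl. Math.
338 (2018) 91--110; arXiv:1706.02478.
\bibitem{Sh} A. N. Sharkovskii, Coexistence of cycles of a continuous map of
the line into itself, Ukrain. Mat. Zh. 16 (1964) 61--71.
\bibitem{S83} M. A. Shayman, On the periodic solutions of the matrix Riccati
equation, Math. Systems Theory 16 (1983) 267--287.
\bibitem{WZ} A.-G. Wu and Y. Zhang, Complex Conjugate Matrix Equations for
Systems and Control, Springer, Singapore, 2017.
\bibitem{Z} Y. Zhou, On the phase portrait of the fast filtering algorithms,
ESAIM Control Optim. Calc. Var. 4 (1999) 609--630.
\end{thebibliography}

\end{document}
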